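# All or Nothing: The Limits of Structural Evidence of Direct Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision discriminates directly when the protected attribute is one of its causal parents. If the decision has no latent parents, one conditional independence test settles the matter. Under latent confounding, evidence might also come from generalized independences or from inequalities, and no general description of the inequalities is known. We give a polynomial-time graphical criterion that decides, for every latent-variable diagram with a terminal outcome, whether the absence of the direct edge implies an equality constraint. We then show that, with continuous covariates, there is no other evidence when the criterion fails: every discriminating model has exactly the same observed law as a model without the edge. This needs a condition on the confounding of the protected attribute, which cannot be dropped. The result extends Pearl's conjecture on instrumental variables to general causal diagrams, and it has an exact counterpart for finite variables. We prove a second dichotomy for the case where the decision's inputs, observed and latent, are unknown.

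## 1 Introduction

Causal fairness analysis (CFA) separates a disparity into direct, indirect and spurious parts (Plečko and Bareinboim 2024). Its most basic question is whether the protected attribute $X$ is a parent of the outcome $Y$. Maasch et al. (2025) address this question with LD3, an algorithm that uses linearly many conditional independence tests. They assume that $Y$ has no descendants and that all of its parents are observed. They note that the second assumption is not necessary, and leave its replacement open.

That assumption is hard to defend in an audit, because judges, physicians and lenders act on information that is never recorded. Its failure need not end the analysis. A missing edge can imply an equality constraint when it implies no conditional independence (Robins 1986; Verma and Pearl 1990). It can also imply an inequality when it implies no equality (Pearl 1995). For discrete variables, Evans (2012) showed that a missing edge is *always* falsifiable unless its endpoints share a latent parent. This suggests that a sufficiently refined test could expose direct discrimination under almost any confounding.

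One known case points the other way. Pearl (1995) conjectured, and Gunsilius (2021) proved, that the three-variable instrumental model is untestable when its middle variable is continuous. In that model one variable is both a parent of the outcome and confounded with it, and there is no other structure to preserve. A general diagram has neither simplification.

**Contributions.** We determine how far evidence of direct discrimination can reach.

1. **An all-or-nothing criterion (Theorem 1).** We compare one set of vertices, the dense neighbors of $Y$, with and without the edge $X\to Y$. If the set changes, an equality constraint exposes discrimination. If it does not, and the covariates are continuous, no property of the observed law does. The second statement uses a condition on the latent parents of $X$ and its ancestors. All other confounding is arbitrary.
2. **Exact concealment (Theorem 2).** Covariates can carry $X$ to $Y$ while their own joint law stays exactly the same, even when no variable shares a latent parent with its child. For finite covariates we give an explicit range of direct effects that can be concealed.
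3. **Unknown inputs (Theorem 3).** For every diagram on the other variables, we characterize when equality constraints force the edge $X\to Y$ if nothing is known about the parents of $Y$. When they do not, continuous data have an exact explanation without the edge.

## 2 Preliminaries

The observed variables are $\mathbf V=\{X,Y\}\cup\mathbf Z$. We call the members of $\mathbf Z$ *covariates* and those of $\mathbf V\setminus\{Y\}$ *upstream variables*. The attribute $X$ takes $q\ge2$ values. All state spaces are standard Borel and have at least two points.

### 2.1 Causal Fairness Analysis

A *diagram* $\mathcal G$ is a directed acyclic graph on $\mathbf V$ and finitely many latent variables. As usual, the latent variables are taken to be roots (Evans 2016). They may have any number of children. We write $pa(\cdot)$ for observed parents. The *inputs* of a variable are all of its parents, observed or latent. Both notions extend to sets by taking unions.

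**Definition 1 (Model).** A model on $\mathcal G$ gives the latent variables independent laws on unrestricted state spaces. It gives each observed variable a *mechanism*, that is, a conditional law given its inputs. Equivalently, each observed variable is a function of its inputs and of private noise.

Throughout, we keep the first assumption of Maasch et al. (2025).

**A1.** *$Y$ has no children.*

The structural direct criterion of Plečko and Bareinboim (2024) asks whether $X\in pa(Y)$. For a diagram $\mathcal G$ without the edge $X\to Y$, let $\mathcal G^+$ be the diagram with this edge added.

**Definition 2 (Twin).** Two models are twins if they induce the same law on $\mathbf V$.

If a model on $\mathcal G^+$ has a twin on $\mathcal G$, then no valid test of $\mathcal G$ has power above its level against that model, at any sample size.

### 2.2 Supports and Relays

Two observed variables are *linked*, written $\leftrightarrow$, if they share a latent parent. The words *connected* and *component* always refer to links. The components of $\mathbf V$ are the *districts*.

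**Definition 3 (Support).** A nonempty connected set $\mathbf C\subseteq\mathbf V$ supports $\mathbf A\subseteq\mathbf V$ if

- $\mathbf A\subseteq\mathbf C\cup pa(\mathbf C)$, and
- every member of $\mathbf C$ has a directed path inside $\mathbf C$, possibly of length zero, to a member of $\mathbf A$.

We write $\mathcal A(\mathcal G)$ for the family of sets that have a support. These are the parametrizable sets of Evans (2018).

**Definition 4 (Relay and dense neighbor).** A *relay* is a set that supports $\{Y\}$. An upstream variable $W$ is a *dense neighbor* of $Y$ if $\{W,Y\}\in\mathcal A(\mathcal G)$. The set of dense neighbors is $\mathbf N(\mathcal G)$.

Relays are the vertex sets of the $Y$-rooted C-trees of Shpitser and Pearl (2006). Dense connection is due to Shpitser, Evans and Richardson (2018). A union of relays is a relay, so each diagram has a largest one.

### 2.3 Equality Constraints

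Fix finite observed state spaces. An *equality constraint* of $\mathcal G$ is a polynomial that vanishes on every law induced by a model on $\mathcal G$. We use the following published result.

**Fact 1 (Evans 2018; Evans and Richardson 2019).** *The Zariski closure of the set of laws of $\mathcal G$ is irreducible and has the same dimension as that set. The positive laws in the closure form a smooth manifold of this dimension, the nested Markov model. Its tangent space at the uniform law is the direct sum of the interaction spaces of the sets in $\mathcal A(\mathcal G)$.*

Consequently, diagrams with the same equality constraints have the same family $\mathcal A$. The converse holds when one diagram is a subgraph of the other. "Almost every law" will mean all laws outside a subset of lower dimension.

## 3 A Graphical Criterion for Evidence of Direct Discrimination

Algorithm 1 computes the dense neighbors. The criterion is whether its outputs on $\mathcal G$ and $\mathcal G^+$ differ.

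> **Algorithm 1: Dense neighbors**
>
> **Input:** A diagram and its outcome $Y$. **Output:** The set $\mathbf N$.
>
> For each upstream variable $W$:
> 1. Set $\mathbf C\leftarrow\mathbf V$.
> 2. Delete from $\mathbf C$ each variable with no directed path inside $\mathbf C$ to $W$ or $Y$.
> 3. Replace $\mathbf C$ by its component containing $Y$.
> 4. Repeat Steps 2 and 3 until $\mathbf C$ stops changing.
> 5. Put $W$ in $\mathbf N$ if $W\in\mathbf C\cup pa(\mathbf C)$.

**Correctness and Time Complexity.** Every support of $\{W,Y\}$ stays inside $\mathbf C$, and the final $\mathbf C$ is a support whenever Step 5 succeeds. The algorithm makes $O(|\mathbf V|^2)$ graph traversals.

**Conditions for Concealment.** The first condition below concerns the model and the second concerns the diagram.

**C1.** *Each covariate is real-valued, and its mechanism has a Lebesgue density at every value of its inputs.* Any amount of additive noise with a density suffices.

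**C2.** *Either $X$ has no latent parent, or $X$ and its observed ancestors each have at most one.* This covers a randomized attribute. It also covers an attribute whose only cause is a latent background that affects any other variables, including $Y$.

**Theorem 1 (All or nothing).** *Let $\mathcal G$ be any diagram without the edge $X\to Y$.*

*(a) Suppose $\mathbf N(\mathcal G)\ne\mathbf N(\mathcal G^+)$. For finite state spaces, $\mathcal G$ has an equality constraint that almost every law of $\mathcal G^+$ violates. There is also a model on $\mathcal G^+$ that satisfies C1 and has no twin on $\mathcal G$.*

*(b) Suppose $\mathbf N(\mathcal G)=\mathbf N(\mathcal G^+)$. Then the two diagrams have the same equality constraints. Under C2, every model on $\mathcal G^+$ that satisfies C1 has a twin on $\mathcal G$.*

*(c) Suppose $\mathbf N(\mathcal G)=\mathbf N(\mathcal G^+)$, without assuming C2. There is a diagram with the same equality constraints, obtained from $\mathcal G$ by adding only edges from latent variables to $Y$, on which every such model has a twin.*

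*Intuition.* Equality constraints depend on the family $\mathcal A$, which can be exponentially large. When $Y$ gains inputs, however, this family grows only if it gains a pair. If it gains none, $Y$ already has a hidden route either to $X$ or to what is needed to recompute $X$. All proofs are in Appendix A.

### 3.1 Concealing a Direct Edge

Say that a mechanism has *spread $c>0$ on $\gamma$ labels* if its values can be divided into $\gamma$ fixed groups with the following property. At every value of the inputs, the least likely group has at least $c$ times the probability of the most likely group.

**Theorem 2 (Exact concealment).** *Let $\mathbf R$ be a relay of $\mathcal G$, and put $\mathbf R^\circ=\mathbf R\setminus\{Y\}$.*

*(a) Suppose $X\in pa(\mathbf R^\circ)$. Consider a model on $\mathcal G^+$ in which each $V\in\mathbf R^\circ$ has spread $c_V$ on $q|\mathbf R|$ labels, and put $c=\prod_{V\in\mathbf R^\circ}c_V$. The model has a twin on $\mathcal G$ if the mechanism of $Y$ satisfies*

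$$p_Y(\cdot\mid x,i)\ \ge\ \frac{1-c}{q}\sum_{x'}p_Y(\cdot\mid x',i)\tag{1}$$

*for every $x$ and every value $i$ of its other inputs.*

*(b) Let $\mathcal G'$ be obtained from $\mathcal G$ by making every input of $\mathbf R$ an input of $Y$. Every model on $\mathcal G'$ in which the members of $\mathbf R^\circ$ are real-valued, with mechanisms that have densities, has a twin on $\mathcal G$.*

*In both parts, the twins also agree under every intervention on variables outside $\mathbf R$.*

*Intuition.* The latent variables distribute random pads that sum to zero over the relay. Each member writes a padded partial sum into its own value, and $Y$ removes the pads. The difficulty is that each member must keep a prescribed conditional law, which its children do not know. In (b), a member may therefore miswrite finitely many digits. In (a), it may fail altogether, but it succeeds with the same probability at every value of the data. This lets $Y$ correct for failures exactly.

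**Remark 1 (Size of the concealed effect).** For binary $X$, condition (1) says that changing $X$ changes no outcome probability by more than a factor $(1+c)/(1-c)$. Take one confounded mediator whose four levels always have probabilities within a factor of nine of each other. It can conceal any direct effect whose probability ratios lie in $[4/5,5/4]$.

**Remark 2 (Regular twins).** The twin in (b) uses infinitely many digits. This can be avoided when $X\in pa(\mathbf R^\circ)$ and $Y$ is finite with probabilities at least $\delta>0$. Suppose the densities in $\mathbf R^\circ$ have total variation at most $B$. Put $\gamma=q|\mathbf R|$ and label $v$ by $\lfloor v/\eta\rfloor \bmod\gamma$.

A shift by a multiple of $\eta$ permutes the labels cyclically. So label probabilities differ by at most $B\gamma\eta$, and the spread is at least $1-B\gamma^2\eta$. For small $\eta$ we get $c\ge1-\delta$, which implies (1). The resulting twin adds only finite-valued latent information, and its densities are at most $\gamma$ times the original ones.

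**Proposition 1 (The conditions are needed).** *The twin assertion of Theorem 1(b) is false without C2. It is also false if C1 is replaced by the requirement that the covariates have a joint density given $X$.*

The second statement shows that the most literal extension of Pearl's conjecture fails. Continuity of the observed law is not enough in a general diagram.

### 3.2 When the Outcome's Inputs Are Unknown

An auditor may understand how the covariates arise and know nothing about what the decision maker sees. Fix a diagram on the upstream variables. Without loss of generality, each upstream variable $V$ has a latent parent $U_V$ with no other upstream child. For any set $\mathbf I$ of upstream and latent variables, let $\mathcal G_{\mathbf I}$ be the diagram in which $Y$ has inputs $\mathbf I$.

**Definition 5 (Exposed edge).** Let $X\in\mathbf I$. The edge $X\to Y$ is *exposed* if

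$$\mathbf N(\mathcal G_{\mathbf I\cup\{M,U_M\}})\ne\mathbf N(\mathcal G_{\mathbf I})$$

both for $M=X$ and for every upstream child $M$ of $X$.

**Theorem 3 (Identifiability of the direct edge).** *Let the upstream diagram be arbitrary, and let $X\in\mathbf I$.*

*(a) If the edge is exposed, then $X\in\mathbf J$ for every $\mathcal G_{\mathbf J}$ with the same equality constraints as $\mathcal G_{\mathbf I}$.*

*(b) Otherwise, there is a $\mathcal G_{\mathbf J}$ with $X\notin\mathbf J$ and the same equality constraints, on which every model on $\mathcal G_{\mathbf I}$ satisfying C1 has a twin.*

In case (a), a law that is generic for its diagram identifies the edge. In case (b), neither faithfulness nor any inequality can identify it.

## 4 Related Works

**Testability of missing edges.** Pearl (1995), Bonet (2001) and Gunsilius (2021) study the instrumental model. Theorem 2(b) contains its untestability for treatments with conditional densities, while Gunsilius allows atomless laws. Evans (2012) and Sachs et al. (2026) derive inequalities for discrete models. Shpitser, Richardson and Robins (2009) test edges through generalized independences. Ansanelli, Wolfe and Spekkens (2025) study observational equivalence of latent-variable diagrams across finite cardinalities. Shah and Peters (2020) show that conditional independence is hard to test from finite samples. Our obstruction persists when the observed law is known exactly.

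**Dense connection.** The closest work is by Evans (2021). He shows that two variables can be equal, with all other variables independent, exactly when they are densely connected. The witness for Theorem 1(a) is a noisy version of his construction. Theorem 2 removes the need for independent covariates: it preserves their given joint law, including their dependence on the latent variables.

Lemma 2 below is essentially the invariance of the nested model under arid projection (Shpitser, Evans and Richardson 2018). Pads that sum to zero go back to Chaum (1988). The coupling in Theorem 2(b) is an instance of shift-coupling (Thorisson 1996).

**Discovery for CFA.** LD3 (Maasch et al. 2025) assumes that the outcome has no latent parents. Loranchet and Assaad (2025) allow the outcome to have descendants, under causal sufficiency. Bhadane et al. (2025) apply instrumental inequalities to discrete admissions data. Our results say when evidence beyond independence tests can exist.

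## 5 Consequences for Causal Fairness Analyses

Each diagram in Table 1 satisfies C2, so Theorem 1 settles it completely for continuous covariates.

| Diagram $\mathcal G$ | New dense neighbor | Evidence of $X\to Y$ |
|---|---|---|
| $X\to M\to Y$ | $X$ | Conditional dependence |
| $X\to M_1\to M_2\to Y$, $M_1\leftrightarrow Y$ | $X$ | Violated Verma constraint |
| $W\to X\leftrightarrow Y$ | $W$ | Dependence of $W$ and $Y$ |
| Row 2 with $M_1\leftrightarrow M_2$ added | None | None |
| $Z_1\to Z_2\to M\to Y$, $X\to M$, $Z_1\leftrightarrow M$, $Z_1\leftrightarrow Y$, $Z_2\leftrightarrow Y$ | None | None |

*Table 1: Each $\leftrightarrow$ denotes a separate latent variable. In the last row, no variable is linked to its child.*

### 5.1 Audits That Know Only the Temporal Order

**Corollary 1.** *Suppose the upstream variables are totally ordered, all forward edges among them are allowed, and every covariate is a parent of $Y$. The latent structure is arbitrary. If all other members of the district of $Y$ precede $X$, then the laws of $\mathcal G$ are exactly those with $X\perp Y\mid\mathbf Z$. Otherwise, they include every law in which each covariate has a conditional density given its predecessors.*

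This gives the exact replacement, in this setting, for the assumption that all parents of $Y$ are observed. The conditional independence on which LD3 rests is either the whole testable content of the null hypothesis, or nothing is testable.

### 5.2 The Size of the Direct Effect

The controlled direct effect $\mathrm{CDE}(\mathbf m)$ compares $\mathbb E[Y\mid do(x,\mathbf m)]$ at two values of $X$. Here $\mathbf m$ fixes the parents of $Y$ that descend from $X$. Maasch et al. (2025) use its average over $\mathbf m$, the weighted CDE.

**Corollary 2.** *Let $Y$ be binary, and consider a model on $\mathcal G^+$ satisfying C1. Suppose a relay that does not contain $X$ contains a parent of $Y$ that descends from $X$. For every $t\in[-1,1]$, the model has a twin on $\mathcal G^+$ in which $\mathrm{CDE}(\mathbf m)=t$ for all $\mathbf m$.*

The sharp bounds on the weighted CDE are then $[-1,1]$, whatever the data.

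## 6 Conclusion

Whether equality constraints can expose direct discrimination is decided by the dense neighbors of the outcome. Under C1 and C2, when they cannot, nothing in the observed law can. Further evidence must then come from coarse covariates, restrictions on mechanisms, or experiments on the relay.

**Limitations and Future Directions.** We do not characterize the inequalities that can survive when C2 fails and the outcome's latent parents are known exactly. Theorem 3 takes the upstream diagram as given. The strength $c$ in Theorem 2(a) is not claimed to be optimal. All results concern population laws.

## Ethical Statement

A twin lacks the direct edge, but it may reproduce the same treatment of people through covariates. Its existence shows a limit of the evidence and does not show that a decision is fair.

## Appendix A: Proofs

On standard Borel spaces, conditional laws can be chosen jointly measurable in their parameters (Kallenberg 2021). We use this without further comment.

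### A.1 Proof of Theorem 2

Let $\Gamma$ be a compact metrizable abelian group. "Uniform" refers to its Haar probability. Suppose that each $V\in\mathbf R^\circ$ comes with three objects:

- a *readout* $h_V$, which maps values of $V$ to $\Gamma$;
- a *message* $\mu_V\in\Gamma$, which is a function of the inputs of $V$;
- a *rule* for drawing an error $E_V\in\Gamma$ given $V$ and its inputs.

We require that, at every value of the inputs, $h_V(V)-E_V$ is uniform when $V$ follows its mechanism.

**Lemma 1 (Masked transmission).** *The latent variables can be enlarged, and the mechanisms of $\mathbf R^\circ$ changed within $\mathcal G$, so that the following hold.*

*(i) The joint law of the upstream variables and the original latent variables is unchanged.*

*(ii) From its inputs in $\mathcal G$, the outcome can compute*
$$\Delta=\sum_{V\in\mathbf R^\circ}(\mu_V+E_V).$$
*Given the variables in (i), the errors are independent and follow their rules.*

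*Both statements remain true under interventions outside $\mathbf R$.*

*Proof.* Choose a spanning tree of links on $\mathbf R$, rooted at $Y$. For each $V\in\mathbf R^\circ$, draw an independent uniform key $\kappa_V$. Append it to a latent variable shared by $V$ and the next vertex toward the root. Put $\kappa_Y=0$, and define the pad

$$\pi_V=\kappa_V-\sum_{V'\text{ immediately below }V\text{ in the tree}}\kappa_{V'}.$$

Each member of $\mathbf R$ can compute its own pad, and the pads sum to zero. The pads of $\mathbf R^\circ$ are a unitriangular transformation of the keys, so they are independent and uniform.

Next, choose for each $V\in\mathbf R^\circ$ a child $s(V)\in\mathbf R$ in the diagram. Iterating $s$ leads to $Y$. The variable $V$ computes the target

$$T_V=\pi_V+\mu_V+\sum_{W:\,s(W)=V}h_W(W).$$

It then draws its value from the conditional law, under its original mechanism and its rule, given its original inputs and $h_V(V)-E_V=T_V$. In the new model, define $E_V=h_V(V)-T_V$.

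Generate the upstream variables in topological order. When $V\in\mathbf R^\circ$ is reached, $\pi_V$ is independent of the original latent variables and of all earlier values and errors. Hence $T_V$ is uniform given all of these. The pair $(V,E_V)$ therefore has the conditional law specified by the original mechanism and the rule.

The joint law is thus the original factorization multiplied by the rules. This proves (i) and the claim about the errors. The argument allows arbitrary mechanisms outside $\mathbf R$, so it covers interventions there.

Finally, sum the identities

$$h_V(V)-\sum_{W:\,s(W)=V}h_W(W)=\pi_V+\mu_V+E_V\tag{2}$$

over $\mathbf R^\circ$. The left side telescopes, and we obtain

$$\Delta=\pi_Y+\sum_{W:\,s(W)=Y}h_W(W).$$

The outcome can compute the right side. ∎

**Part (a).** Take $\Gamma=\mathbb Z_q\times\mathbb Z_{|\mathbf R|}$, and let the readouts be the labelings from the definition of spread. One child of $X$ in $\mathbf R^\circ$ sends the message $(X,0)$. All other messages are zero. Put $\varphi=(0,1)$.

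Fix $V$ and its inputs. Let $r$ be the law of $h_V(V)$, and put $\bar r=\max_g r(g)$. Given $h_V(V)=g$, the rule chooses one of three modes:

- *success*, with probability $c_V$, in which case $E_V=0$;
- *flag*, with probability $a(g)=c_V\,(\bar r-r(g-\varphi))/r(g)$, in which case $E_V=\varphi$;
- *noise*, with the remaining probability, in which case $E_V$ is uniform.

Since $r\ge c_V\bar r$ everywhere, we have $0\le a(g)\le1-c_V$. The first two modes give $h_V(V)-E_V$ the value $t$ with probability

$$c_Vr(t)+r(t+\varphi)\,a(t+\varphi)=c_V\bar r.$$

The third mode also contributes equally to every $t$. So the difference is uniform, and Lemma 1 applies. The new mechanism of $V$ is its old one multiplied by $|\Gamma|$ times a probability, as used in Remark 2.

Let $\hat X$ be the first coordinate of $\Delta$ if its second coordinate is zero. Otherwise let $\hat X$ be a fresh uniform element of $\mathbb Z_q$. Condition on the upstream and original latent variables. There are three cases.

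- All members succeed. This has probability exactly $c$, and then $\hat X=X$.
- Some member is in the noise mode. Then $\Delta$ is uniform, and so is $\hat X$.
- Otherwise, the number of flags lies between $1$ and $|\mathbf R|-1$. The second coordinate of $\Delta$ is nonzero, so $\hat X$ is uniform.

Thus $\hat X$ has conditional law $c\,\delta_X+(1-c)\,\mathrm{Unif}(\mathbb Z_q)$.

Let $\bar p_Y(\cdot\mid i)$ be the average of $p_Y(\cdot\mid x,i)$ over $x$. Draw $Y$ from

$$\frac{p_Y(\cdot\mid\hat X,i)-(1-c)\,\bar p_Y(\cdot\mid i)}{c},$$

which is a probability law by (1). Its average over a uniform $\hat X$ is $\bar p_Y(\cdot\mid i)$. Its average over the actual law of $\hat X$ is therefore $p_Y(\cdot\mid X,i)$, as required.

**Part (b).** Take $\Gamma=\{0,1\}^{\mathbb N}$ with coordinatewise addition modulo two. Let $\Gamma_0=\{d_1,d_2,\dots\}$ be the subgroup of sequences with finitely many ones. The readout is the binary expansion of the fractional part. At fixed inputs, $h_V(V)$ has a density $f$ with respect to the uniform law.

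We construct a rule with errors in $\Gamma_0$. Put $f_0=f$ and $u_0=1$, and define

$$w_j(g)=\min\{f_{j-1}(g),\,u_{j-1}(g-d_j)\},$$
$$f_j=f_{j-1}-w_j,\qquad u_j(t)=u_{j-1}(t)-w_j(t+d_j).$$

The decreasing limits $f_\infty$ and $u_\infty$ have equal integrals. They satisfy $\min\{f_\infty(g),u_\infty(g-d)\}=0$ for all $g$ and all $d\in\Gamma_0$.

Suppose the integrals were positive. Then $\{f_\infty>0\}+\Gamma_0$ would be a tail event of positive probability, and hence of probability one by Kolmogorov's zero–one law. But this event is disjoint from $\{u_\infty>0\}$, which has positive probability. So both limits vanish almost everywhere, and

$$\sum_jw_j(g)=f(g),\qquad\sum_jw_j(t+d_j)=1\quad\text{almost everywhere.}$$

Given $h_V(V)=g$, set $E_V=d_j$ with probability $w_j(g)/f(g)$. The second identity says that $h_V(V)-E_V$ is uniform. Every step is measurable in the inputs.

Encode the inputs of each $V\in\mathbf R^\circ$ as an infinite bit sequence, using a Borel injection. Partition $\mathbb N$ into infinite blocks indexed by pairs $(V,k)$. The message $\mu_V$ repeats the $k$th bit throughout block $(V,k)$ and is zero on the blocks of other variables.

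By Lemma 1, $\Delta$ differs from the sum of the messages in finitely many places. Taking its limit along each block, $Y$ recovers all inputs of $\mathbf R^\circ$ almost surely. It then applies its mechanism from the model on $\mathcal G'$. ∎

### A.2 Three Graphical Lemmas

By A1, a support of $\mathbf A$ contains $Y$ exactly when $\mathbf A$ does. Changing the inputs of $Y$ therefore affects only the members of $\mathcal A$ that contain $Y$. Adding inputs can only enlarge $\mathcal A$.

We will repeatedly use one observation. If $\mathbf C$ supports $\{W,Y\}$ and $W\notin\mathbf C$, then $\mathbf C$ is a relay and $W\in pa(\mathbf C)$.

**Lemma 2.** *Making the inputs of a relay $\mathbf R$ inputs of $Y$ does not change $\mathcal A$.*

*Proof.* Suppose $\mathbf C$ supports $\mathbf A\ni Y$ in the new diagram. Each new link to $Y$ can be replaced by a link into $\mathbf R$, and each new directed edge by an edge into $\mathbf R$. Hence $\mathbf C\cup\mathbf R$ supports $\mathbf A$ in the old diagram. ∎

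**Lemma 3 (Pairs suffice).** *Let $\mathcal G'$ be obtained from $\mathcal G$ by adding inputs to $Y$, and let $\mathbf S'$ and $\mathbf S$ be their largest relays. If $\mathbf N(\mathcal G')=\mathbf N(\mathcal G)$, then*

$$pa_{\mathcal G'}(\mathbf S')\setminus\mathbf S'\subseteq pa_{\mathcal G}(\mathbf S)\qquad\text{and}\qquad\mathcal A(\mathcal G')=\mathcal A(\mathcal G).$$

*Proof.* For each dense neighbor $W$, fix a support $\mathbf C_W$ of $\{W,Y\}$ in $\mathcal G$. Every upstream member of $\mathbf S'\cup pa_{\mathcal G'}(\mathbf S')$ is a dense neighbor, with support $\mathbf S'$ in $\mathcal G'$.

Let $W\in pa_{\mathcal G'}(\mathbf S')\setminus\mathbf S'$. If $W\in\mathbf C_W$, then $\mathbf S'\cup\mathbf C_W$ is a relay of $\mathcal G'$ larger than $\mathbf S'$, which is impossible. So $W\notin\mathbf C_W$, and $W\in pa_{\mathcal G}(\mathbf S)$. This proves the inclusion.

Next let $W\notin\mathbf S'$ be linked to $\mathbf S'$ in $\mathcal G'$. Then $\mathbf S'\cup\{W\}$ supports $\{W,Y\}$ in $\mathcal G'$, so $W$ is a dense neighbor. We must have $W\in\mathbf C_W$. Otherwise $W\in pa_{\mathcal G}(\mathbf S)$, and $\mathbf S'\cup\{W\}$ would be a relay of $\mathcal G'$.

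Now suppose $\mathbf C$ supports $\mathbf A\ni Y$ in $\mathcal G'$, and put $\mathbf B=\mathbf C\setminus\mathbf S'$. Let $\mathbf L$ consist of the members of $\mathbf B$ linked to $\mathbf S'$ in $\mathcal G'$. Let $\mathbf K$ consist of the upstream members of $\mathbf A$ in $\mathbf S'\cup pa_{\mathcal G'}(\mathbf S')$. We claim that

$$\mathbf B\cup\mathbf S\cup\bigcup_{W\in\mathbf L\cup\mathbf K}\mathbf C_W$$

supports $\mathbf A$ in $\mathcal G$.

- *Connectedness.* Every component of $\mathbf B$ contains some $W\in\mathbf L$, and $\mathbf C_W$ connects $W$ to $Y$.
- *Coverage.* Each $W\in\mathbf K$ lies in $\mathbf C_W\cup pa_{\mathcal G}(\mathbf C_W)$. The other upstream members of $\mathbf A$ lie in $\mathbf B\cup pa(\mathbf B)$.
- *Paths.* Follow a directed path in $\mathbf C$ from a member of $\mathbf B$ to $\mathbf A$. If it is about to enter $\mathbf S'$, the inclusion lets us continue instead through $\mathbf S$ to $Y$. Members of $\mathbf C_W$ reach $Y$ or $W$, and $W$ belongs to $\mathbf A$ or to $\mathbf B$. ∎

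**Lemma 4 (Unions).** *If $\mathcal A(\mathcal G_{\mathbf I})=\mathcal A(\mathcal G_{\mathbf J})=\mathcal A$, then $\mathcal A(\mathcal G_{\mathbf I\cup\mathbf J})=\mathcal A$.*

*Proof.* Call an upstream variable $W$ *free* if, for every $\mathbf A\ni Y$, the sets $\mathbf A\cup\{W\}$ and $\mathbf A\setminus\{W\}$ are both in $\mathcal A$ or both outside it. Let $\mathbf F$ be the set of free variables.

In any diagram with family $\mathcal A$, each observed parent $W$ of a relay $\mathbf R$ is free. Indeed, if $\mathbf C$ supports one of the two sets, then $\mathbf C\cup\mathbf R$ supports both.

Making a free $W$ an input of $Y$ preserves the family. To see this, let $\mathbf C$ support $\mathbf A$ in the new diagram. In the old diagram it supports $\mathbf A\cup\{W\}$ if $W\in\mathbf C$, and $\mathbf A\setminus\{W\}$ otherwise.

We may therefore assume that the observed parts of $\mathbf I$ and $\mathbf J$ both equal $\mathbf F$. By induction, it remains to show that adding one latent $U\in\mathbf J$ to $\mathbf I$ preserves the family.

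Let $\mathbf K$ be the union of the components of $\mathbf F$ that contain a child of $U$. Then $\mathbf K\cup\{Y\}$ is a relay of $\mathcal G_{\mathbf J}$, so $pa(\mathbf K)\subseteq\mathbf F$. Call an upstream $W\notin\mathbf K$ a *boundary* variable if it is a child of $U$ or is linked to $\mathbf K$.

A boundary variable $W$ is not free, since it would then belong to $\mathbf K$. The set $\mathbf K\cup\{W,Y\}$ supports $\{W,Y\}$ in $\mathcal G_{\mathbf J}$. So $\{W,Y\}$ has a support $\mathbf C_W$ in $\mathcal G_{\mathbf I}$. This support contains $W$, because otherwise $W$ would be a parent of a relay and hence free.

Suppose $\mathbf C$ supports $\mathbf A\ni Y$ in $\mathcal G_{\mathbf I\cup\{U\}}$. Delete $\mathbf K$ from $\mathbf C$, and add $\mathbf C_W$ for every boundary variable $W\in\mathbf C$. We check that the result supports $\mathbf A$ in $\mathcal G_{\mathbf I}$.

- A path of links toward $Y$ can enter $\mathbf K$ or use $U$ only from a boundary variable $W$. From there, $\mathbf C_W$ connects it to $Y$.
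- A directed path can enter $\mathbf K$ only from a member of $\mathbf F$, which is a parent of $Y$. Members of $\mathbf C_W$ reach $W$ or $Y$.
- Any member of $\mathbf A$ in $\mathbf K\cup pa(\mathbf K)$ is a parent of $Y$, so it remains covered. ∎

### A.3 Proof of Theorem 1

We first establish the district factorization of Tian and Pearl (2002) in a form that allows singular mechanisms.

**Lemma 5.** *Suppose a model's observed law is equivalent to a product probability measure $\lambda$. Fix a topological order and a district $\mathbf D$. For $\lambda$-almost every value $\mathbf b$ of $\mathbf V\setminus\mathbf D$, the law of $\mathbf D$ under $do(\mathbf b)$ is obtained by drawing each member of $\mathbf D$ from its observational conditional law given its predecessors, with $\mathbf b$ substituted.*

*Proof.* Let $\xi$ collect the latent parents and private noises of $\mathbf D$, and let $\xi'$ collect those of the other variables. These two collections are independent.

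We construct kernels $\nu_j$ and $\nu'_j$, indexed by the first $j$ observed values, with two properties. Under observation, the conditional law of $(\xi,\xi')$ given those values is $\nu_j\otimes\nu_j'$. Under every $do(\mathbf b)$, the conditional law of $\xi$ is $\nu_j$.

If the next variable is in $\mathbf D$, it is a function of $\xi$ and its predecessors. Disintegrate $\nu_j$ along this function and leave $\nu'_j$ unchanged. If it is outside $\mathbf D$, do the same with the roles exchanged. Both properties are preserved.

Each $V\in\mathbf D$ thus has one kernel, given its predecessors, that is valid in all these regimes. It agrees $\lambda$-almost everywhere with the observational conditional law, which is absolutely continuous. Fubini's theorem and induction along the order finish the proof. ∎

**Part (a).** Take $W\in\mathbf N(\mathcal G^+)\setminus\mathbf N(\mathcal G)$. The families $\mathcal A$ differ, so Fact 1 gives the claim for finite state spaces.

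For the continuous claim, let $X$ and $Y$ use two values, and let the covariates lie in $[0,1)$. Write $b(V)$ for the value of a binary variable or the first binary digit of a covariate. Let $P$ be the law in which the upstream variables are independent and uniform, and $Y=b(W)$ with conditional probability $3/4$.

*The law $P$ arises on $\mathcal G^+$ under C1.* Let $\mathbf C$ support $\{W,Y\}$. Assign each member of $\mathbf C\setminus\{W,Y\}$ to one of its children in $\mathbf C$. If $W\notin\mathbf C$, assign $W$ in the same way.

Give $\mathbf C$ pads in $\mathbb Z_2$ as in Lemma 1. For $V\in\mathbf C$, let $b(V)$ be its pad plus the bits of the variables assigned to it. All other bits and all remaining digits are private noise.

The pads are uniform subject to having sum zero. By triangularity, the bits are uniform subject to $b(W)=b(Y)$. Flipping $Y$ with probability $1/4$ produces $P$.

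*The law $P$ does not arise on $\mathcal G$.* Suppose it does. Call a set $\mathbf B\supseteq\{W,Y\}$ *feasible* if the marginal of $P$ on $\mathbf B$ arises on the diagram obtained by deleting the other observed variables. Take a minimal feasible $\mathbf B$. Let $\mathbf D$ be the district of $Y$ in its diagram, and apply Lemma 5 with $Y$ last.

If $W\in\mathbf D$, the lemma shows that $\mathbf D$ is feasible, so $\mathbf B=\mathbf D$. Deleting the variables with no directed path to $W$ or $Y$ also preserves feasibility, so there are none. Hence $\mathbf D$ supports $\{W,Y\}$.

If $W\notin\mathbf D$, use the lemma and Fubini's theorem to fix the variables outside $\mathbf D\cup\{W\}$ at suitable values. Draw $W$ uniformly, without inputs. This realizes the marginal of $P$ on $\mathbf D\cup\{W\}$. In this model we may delete every member of $\mathbf D$ with no directed path inside $\mathbf D$ to $Y$. By minimality there are none, so $\mathbf D$ is a relay. Since $Y$ depends on $W$, we have $W\in pa(\mathbf D)$.

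Both cases give $W\in\mathbf N(\mathcal G)$, a contradiction.

**Parts (b) and (c).** Lemma 3 and Fact 1 show that the equality constraints agree. Let $\mathbf S$ and $\mathbf S^+$ be the largest relays of $\mathcal G$ and $\mathcal G^+$. Let $\mathcal G^\circ$ add to $\mathcal G$ an edge from each latent parent of $\mathbf S^+$ to $Y$. By Lemmas 2 and 3 and monotonicity, $\mathcal A(\mathcal G^\circ)=\mathcal A(\mathcal G)$, so $\mathcal G^\circ$ also has the same equality constraints.

If $X\notin\mathbf S^+$, Lemma 3 gives $X\in pa_{\mathcal G}(\mathbf S)$. Theorem 2(b), applied to $\mathbf S$, supplies a twin on $\mathcal G$. This case includes every $X$ without a latent parent.

Now suppose $X\in\mathbf S^+$. Let $\mathbf A$ consist of $X$ and its ancestors in $\mathbf S^+$, and put $\mathbf R=\mathbf S^+\setminus\mathbf A$.

Under C2, each member of $\mathbf A$ has exactly one latent parent. Along a path of links, a consecutive stretch in $\mathbf A$ therefore uses a single latent variable. It follows that $\mathbf R$ is connected, and that the latent parent of each member of $\mathbf A$ is an input of $\mathbf R$. Directed paths in $\mathbf S^+$ that start in $\mathbf R$ avoid $\mathbf A$. So, under C2, $\mathbf R$ is a relay of $\mathcal G$, and $\mathbf R\subseteq\mathbf S$.

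*Case $X\in\mathbf S$.* Take a directed path of $\mathcal G$ from $X$ to $Y$ inside $\mathbf S$. Without $X$, its vertices form a relay of $\mathcal G^\circ$ that has $X$ as an input. Under C2 they lie in $\mathbf R$, so $X$ is an input of the relay $\mathbf R$ of $\mathcal G$. Apply Theorem 2(b) to the first relay for (c), and to the second for (b).

*Case $X\notin\mathbf S$.* Append the private noise of each member of $\mathbf A\setminus\mathbf S$ to one of its latent parents. This leaves the mechanisms of $\mathbf S\setminus\{Y\}$ unchanged, so they still have densities.

Each observed parent of $\mathbf A\setminus\mathbf S$ either belongs to $\mathbf A\setminus\mathbf S$ or is an input of $\mathbf S$ in $\mathcal G$. For parents outside $\mathbf S^+$, this is the inclusion in Lemma 3. Computing in topological order, we see that $X$ is a function of the inputs of $\mathbf S$ and the latent parents of $\mathbf A$.

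In $\mathcal G^\circ$, those latent variables are inputs of $Y$. Under C2, they are already inputs of $\mathbf S$ in $\mathcal G$. Theorem 2(b), applied to $\mathbf S$, gives the required twins. ∎

### A.4 Proof of Theorem 3

**Part (a).** Suppose $X\notin\mathbf J$ and the equality constraints agree. By Fact 1 and Lemma 4, the diagrams $\mathcal G_{\mathbf I}$, $\mathcal G_{\mathbf J}$ and $\mathcal G_{\mathbf I\cup\mathbf J}$ have the same family $\mathcal A$.

Since $X\in\mathbf I$, the set $\{X,Y\}$ has a support $\mathbf C$ in $\mathcal G_{\mathbf J}$. Since $X\notin\mathbf J$, this support contains a variable $M$ that is $X$ or an upstream child of $X$.

In $\mathcal G_{\mathbf I\cup\mathbf J}$, the set $\mathbf C$ is a relay whose inputs include $M$ and $U_M$. By Lemma 2, adding both to $\mathbf I\cup\mathbf J$ preserves $\mathcal A$. By monotonicity, so does adding them to $\mathbf I$. The edge is therefore not exposed.

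**Part (b).** Choose $M$ for which $\mathbf I'=\mathbf I\cup\{M,U_M\}$ gives no new dense neighbor. By Lemma 3, $\mathcal A(\mathcal G_{\mathbf I'})=\mathcal A(\mathcal G_{\mathbf I})$.

If $M\ne X$, put $\mathbf J=\mathbf I'\setminus\{X\}$. Then $\{M,Y\}$ is a relay of $\mathcal G_{\mathbf J}$ with input $X$. Lemma 2 and Fact 1 show that the equality constraints agree. Theorem 2(b) gives the twin.

If $M=X$, then $\{X,Y\}$ is a relay of $\mathcal G_{\mathbf I'}$. Add all inputs of $X$ to $\mathbf I'$ to obtain $\mathbf I''$. By Lemma 2, this preserves the equality constraints. Put $\mathbf J=\mathbf I''\setminus\{X\}$. Once the noise of $X$ is stored in $U_X$, the outcome can recompute $X$ from $\mathbf J$. Thus $\mathcal G_{\mathbf J}$ and $\mathcal G_{\mathbf I''}$ have the same laws, for all state spaces. ∎

### A.5 Proof of Proposition 1

For C2, let $X$, $Y$ and one covariate $Z$ be pairwise linked by three latent variables, with no other edges. Adding $X\to Y$ creates no dense neighbor. On $\mathcal G^+$, a model satisfying C1 can make $X$, $Y$ and the first digit of $Z$ equal to one fair bit.

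This is impossible on $\mathcal G$ (Fritz 2012). After absorbing the private noises, the bit would be a function of each pair among three independent sources, and hence constant.

For C1, take the diagram

$$X\to M\to Y,\qquad M\leftrightarrow Y,\qquad M\leftrightarrow B,\qquad W\to B,$$

and let $U$ be the latent parent shared by $M$ and $B$. Condition C2 holds. By Lemma 2, adding $X\to Y$ creates no dense neighbor.

On $\mathcal G^+$, let $X$ be a fair bit, let $Y=X$, and let $M=U$ be uniform on $[0,1)$. Give $W$ a positive density on $[1,\infty)$. Let the first digit of $B$ be digit number $\lfloor W\rfloor$ of $M$, and let its other digits be private noise. The covariates have a joint density given $X$.

In a twin on $\mathcal G$, write $B=f(W,U,\varepsilon_B)$. The variable $W$ is independent of $(M,U,\varepsilon_B)$. So for almost every $w$, the first digit of $f(w,U,\varepsilon_B)$ almost surely equals digit $\lfloor w\rfloor$ of $M$.

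Choosing one such $w$ for each positive integer shows that $M$ is almost surely a function of $(U,\varepsilon_B)$. Then $Y$ is independent of $X$, which contradicts $Y=X$. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Let $\mathbf D$ be the district of $Y$. If its upstream members all precede $X$, then $X\notin\mathbf D\cup pa(\mathbf D)$. Hence $\mathbf Z$ d-separates $X$ from $Y$. Conversely, every law with this independence factorizes along the observed edges of $\mathcal G$.

Otherwise, realize the given law on $\mathcal G^+$ by its successive conditional laws, ignoring the latent variables. The component $\mathbf R$ of $Y$ in $\mathbf D\setminus\{X\}$ is a relay of $\mathcal G$.

If $X\notin\mathbf D$, this relay contains a child of $X$. If $X\in\mathbf D$, then $X$ shares a latent parent with a member of $\mathbf R$, and we store the noise of $X$ there. In both cases $X$ is a function of the inputs of $\mathbf R$. Theorem 2(b) applies. ∎

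**Corollary 2.** Run the construction of Theorem 2(b) on the given relay $\mathbf R$. Let $\Lambda\subset\Gamma$ be the subgroup of sequences that are eventually constant on every block. It has probability zero and contains all messages and errors.

If $\Delta\in\Lambda$, let $Y$ use its original mechanism. Otherwise, draw $Y$ from $\mathrm{Bernoulli}(p_X)$, where the two compared values of $p_x$ differ by $t$. Under observation, $\Delta\in\Lambda$ almost surely, so this model is a twin.

The intervention $do(x,\mathbf m)$ fixes at least one member of $\mathbf R^\circ$. Let $\mathbf B\subsetneq\mathbf R$ consist of $Y$ and the members whose path under $s$ to $Y$ contains no fixed variable. Summing (2) over $\mathbf B\setminus\{Y\}$ shows that the value computed by $Y$ is

$$\sum_{V\in\mathbf B}\pi_V+\text{a constant}+\text{an element of }\Lambda.$$

The first sum equals $-\sum_{V\in\mathbf R\setminus\mathbf B}\pi_V$, which is uniform. So the computed value lies outside $\Lambda$ almost surely. Hence $\mathbb E[Y\mid do(x,\mathbf m)]=p_x$ for every $\mathbf m$. ∎
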